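# The number of clusters in splay-type multi-clusters of adaptively coupled phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical phase oscillators with slowly adapting couplings can split into clusters that rotate with different frequencies. For the multi-clusters of splay type described by Berner, Schöll, and Yanchuk, we ask how many clusters can occur when the size of the network is unrestricted. The answer depends on the adaptation rate $\epsilon$ and on the difference $\gamma$ of the two phase lags of the model. For fixed $\gamma\ne\pi/2 \pmod{2\pi}$, we prove that the supremum of the rates admitting at least $M$ clusters is asymptotic to $C_\gamma/\ln^2M$, with an explicit constant $C_\gamma$. Thus the number of clusters is bounded independently of the network size, but it can be exponentially large in $\epsilon^{-1/2}$. The frequencies of all asymptotically extremal solutions follow a beta distribution. We construct such solutions from the Bethe equations of an integrable spin chain. Stability is much more restrictive: a linearly stable splay multi-cluster with $M\ge2$ clusters, each of at least four oscillators, satisfies $-\sin\gamma/(2\epsilon)\le M\le C/\epsilon$ with an absolute constant $C$.

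## 1. Introduction

In many networks, the strength of a link responds to the activity of the nodes that it connects. Synaptic plasticity is the standard example. This feedback can divide a population of identical oscillators into groups with different frequencies. Such frequency clusters appear in simulations [10] and have been studied analytically for adaptive networks [3, 4, 8]. They also occur for oscillators with inertia [13].

We consider the adaptive network [1, 4, 10]

$$
\frac{d\phi_i}{dt}=-\frac1N\sum_{j=1}^N\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\tag{1.1}
$$

$$
\frac{d\kappa_{ij}}{dt}=-\epsilon\bigl(\sin(\phi_i-\phi_j+\beta)+\kappa_{ij}\bigr),\tag{1.2}
$$

written in the frame that rotates with the common natural frequency. Here $\phi_1,\dots,\phi_N$ are the phases, $\kappa_{ij}$ are the coupling weights, and $\epsilon>0$ is the adaptation rate. The phase lags enter our results only through

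$$
\gamma=\alpha-\beta,\qquad\text{reduced modulo }2\pi\text{ to }(-3\pi/2,\pi/2].
$$

Berner, Schöll, and Yanchuk [4] found that the multi-clusters of splay type can be written down exactly. The frequencies of the $M$ clusters solve a system of $M$ algebraic equations, which they solved for $M=2$. In [3], the largest adaptation rate for two clusters was derived from this solution. The linear stability of a single splay cluster is treated in [3, 4, 5].

The frequency equations of [4] make sense for every $M$, and they involve the network size only through the relative sizes of the clusters. This suggests a question that, to our knowledge, has not been asked: *how many clusters can such a solution have if the network is as large as we please?*

The goal of this paper is to answer this question asymptotically. Let $\epsilon_M$ be the supremum of the adaptation rates at which some network has a splay multi-cluster with at least $M$ clusters. For fixed $\gamma\neq\pi/2$ we prove

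$$
\epsilon_M\sim\frac{\pi^4\sin\gamma}{36\,\gamma(\pi+\gamma)}\cdot\frac1{\ln^2M}\qquad(M\to\infty),
$$

where the constant is extended continuously to $\gamma=0$ and $\gamma=-\pi$. For $\gamma=\pi/2$, only one cluster is possible. We also determine the frequency distribution of the asymptotically extremal solutions. Finally, an exact sum rule gives upper and lower bounds on the number of clusters in a linearly stable splay multi-cluster whose clusters have at least four oscillators.

Some of the ideas have precedents in other fields. Analyticity is known to force stationary states of nonlocal interaction equations to be sums of Dirac masses [9]. The number of atoms of certain energy minimizers is bounded in [6]. Counting zeros of analytic functions bounds the number of atoms of mixture estimators [12]. The equations behind our construction turn out to be the Bethe equations of the $osp(1|2)$ spin chain, whose limiting root density was computed by Martins [11]. We prove all the estimates on these roots that we need.

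The paper is organized as follows. Section 2 introduces the solutions and the critical rates. Section 3 presents the main results on existence. Section 4 treats stability, and section 5 concludes. The propositions of sections 2 and 3 are proved in Appendix A.

## 2. Multi-cluster solutions of splay type

**Definition 2.1.** A **splay multi-cluster** with $M$ clusters is a solution of (1.1)–(1.2) of the following form. The oscillators are divided into groups of sizes $N_1,\dots,N_M$. In group $\mu$,

$$
\phi_{j,\mu}(t)=\Omega_\mu t+a_{j,\mu},\qquad\sum_{j=1}^{N_\mu}e^{2\mathrm ia_{j,\mu}}=0,
$$

and the frequencies $\Omega_\mu$ are pairwise different. With $\phi_{ij}=\phi_i-\phi_j$, the weights are

$$
\kappa_{ij}(t)=-\int_0^\infty e^{-r}\sin\bigl(\phi_{ij}(t-r/\epsilon)+\beta\bigr)\,dr.\tag{2.1}
$$

The weights (2.1) solve (1.2). On substituting them into (1.1), the terms containing $e^{\pm2\mathrm i\phi_j}$ cancel within each cluster. What remains is the frequency equation of [4, Proposition 3.2]. To state it, put $n_\mu=N_\mu/N$, $c=\cos\gamma$, $s=\sin\gamma$, and

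$$
x_\mu=\frac{\Omega_\mu}{\epsilon},\qquad x_{\mu\nu}=x_\mu-x_\nu,\qquad m_\mu=\frac{n_\mu}{2\epsilon},\qquad K=\sum_\mu m_\mu=\frac1{2\epsilon}.
$$

Then the functions in Definition 2.1 form a solution if and only if

$$
x_\mu=\sum_{\nu=1}^Mm_\nu f(x_{\mu\nu})\quad(\mu=1,\dots,M),\qquad f(x)=\frac{c-sx}{1+x^2}.\tag{2.2}
$$

We call any solution of (2.2) with distinct real *nodes* $x_\mu$ and positive real *masses* $m_\mu$ a **configuration**. A configuration comes from a splay multi-cluster exactly when all ratios $m_\mu/K$ are rational. Indeed, one can then take $N$ to be twice a common denominator and put $a_{j,\mu}=\pi j/N_\mu$.

The nodes of a configuration are zeros of the rational function

$$
G(z)=z-\sum_\nu m_\nu f(z-x_\nu).\tag{2.3}
$$

On the real line, $G=x-cu+sv$, where

$$
u(x)=\sum_\nu\frac{m_\nu}{1+(x-x_\nu)^2},\qquad v(x)=\sum_\nu\frac{m_\nu(x-x_\nu)}{1+(x-x_\nu)^2}.
$$

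Since $|f|\le1$ on $\mathbb R$, all nodes lie in $[-K,K]$. Equation (2.2) has the symmetry

$$
(\gamma,x_\mu,m_\mu)\mapsto(-\pi-\gamma,-x_\mu,m_\mu).\tag{2.4}
$$

**Definition 2.2.** For $M\ge2$, the **critical rate** $\epsilon_M$ is the supremum of all $\epsilon>0$ for which, for some $N$, system (1.1)–(1.2) has a splay multi-cluster with at least $M$ clusters. We put $\epsilon_M=0$ if there is no such $\epsilon$.

**Proposition 2.3.** *Every configuration with $M\ge2$ satisfies $(1-s)K\ge2$. Moreover,*

$$
\epsilon_2=\frac{1-\sin\gamma}4.
$$

This value is the supremum over the cluster sizes of the two-cluster threshold in [3, equation (11)]. Proposition 2.3 adds that using more clusters never raises the threshold. In particular, $\gamma=\pi/2$ admits only one cluster.

## 3. Multi-clusters with many clusters

Throughout this section, $\gamma\in(-3\pi/2,\pi/2)$ is fixed. We put

$$
\theta=\frac\gamma\pi,\qquad B_\gamma=\frac{\theta(1+\theta)}{2\sin\gamma},\qquad C_\gamma=\frac{\pi^2}{72B_\gamma}=\frac{\pi^4\sin\gamma}{36\,\gamma(\pi+\gamma)},
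$$

with $B_0=B_{-\pi}=1/(2\pi)$. Both constants are positive.

### 3.1. The critical adaptation rate

The following is our main result.

**Proposition 3.1.** *The critical rates of splay multi-clusters satisfy*

$$
\lim_{M\to\infty}\epsilon_M\ln^2M=C_\gamma .
$$

**Corollary 3.2.** *Let $M_{\max}(\epsilon)$ be the largest number of clusters in a splay multi-cluster, taken over all network sizes and all adaptation rates not smaller than $\epsilon$. Then $M_{\max}(\epsilon)$ is finite, and*

$$
M_{\max}(\epsilon)=\exp\Bigl((1+o(1))\sqrt{C_\gamma/\epsilon}\Bigr)\qquad(\epsilon\to0).
$$

The corollary follows because $\epsilon_{M+1}\le\epsilon\le\epsilon_M$ for $M=M_{\max}(\epsilon)\geq2$. For example, $\ln M_{\max}\sim\pi/(3\sqrt\epsilon)$ for $\gamma=-\pi/2$, and $\ln M_{\max}\sim\pi^{3/2}/(6\sqrt\epsilon)$ for $\gamma=0$.

The constant comes from two estimates. First, the presence of $M$ nodes forces $G$ to be extremely small on an interval of length $\ell\sim(6/\pi)\ln M$, unless $K$ is already much larger than $\ln^2M$. Second, making $G$ this small on an interval of length $\ell$ requires a total mass of at least $(1-o(1))B_\gamma\ell^2$. The configurations of section 3.3 attain both bounds at once.

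### 3.2. Frequency distribution of the extremal solutions

Close to the critical rate, the distribution of the oscillators over the frequencies is determined uniquely.

**Proposition 3.3.** *Consider any sequence of splay multi-clusters with $M\to\infty$ and $\epsilon\ln^2M\to C_\gamma$. Put $t_\mu=\Omega_\mu\sqrt{2B_\gamma/\epsilon}$. Then $\sum_\mu n_\mu\delta_{t_\mu}$ converges weakly to the beta distribution with density*

$$
\frac1{\pi B_\gamma}(t-\theta)^{1+\theta}(1+\theta-t)^{-\theta},\qquad\theta<t<1+\theta.\tag{3.1}
$$

For $\gamma=-\pi/2$, this is the semicircle law on $|\Omega|\le\sqrt\epsilon$. For $\gamma=0$, the density is linear. For $0<\gamma<\pi/2$, it diverges at the highest frequency.

### 3.3. Construction from Bethe equations

The function $G$ has $2M+1$ zeros, of which $M$ are the nodes. We obtain extremal configurations by requiring the other $M+1$ zeros to coincide. Put

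$$
\eta=\frac\pi2-\gamma\in(0,2\pi),\qquad\tau(y)=\arctan\frac y2-\arctan y,
$$

and let $\operatorname{arccot}$ take values in $(0,\pi)$.

**Proposition 3.4.** *For every $M\geq1$, the system*

$$
(M+1)\operatorname{arccot}y_\nu+\sum_{\mu=1}^M\tau(y_\nu-y_\mu)=\eta+\pi(\nu-1),\qquad\nu=1,\dots,M,\tag{3.2}
$$

*has a solution $y_1>\dots>y_M$. For every such solution, the nodes and masses*

$$
x_\nu=y_\nu+\sum_\mu y_\mu,\qquad m_\nu=|y_\nu+\mathrm i|^{M+1}\prod_{\mu\ne\nu}\frac{|y_\nu-y_\mu+\mathrm i|}{|y_\nu-y_\mu|\,|y_\nu-y_\mu+2\mathrm i|}\tag{3.3}
$$

*form a configuration. Its total mass satisfies $K\sim(36/\pi^2)B_\gamma\ln^2M$ as $M\to\infty$.*

For instance, $M=2$ and $\gamma=-\pi/2$ give $x_{1,2}=\pm1/\sqrt5$ and $m_1=m_2=9/10$.

For $\gamma=-\pi/2$, system (3.2) is the logarithmic form of the Bethe equations of the $osp(1|2)$ chain with $M+1$ sites and rapidities $y_\nu/2$ [11, equations (18)–(19)]. Other values of $\gamma$ add a twist. The proof shows that the unweighted distribution of the $y_\nu$ has a limit with exponential tails. Hence most of the *clusters* lie in a frequency window of order $\epsilon$, whereas the *oscillators* are spread over a window of order $\sqrt\epsilon$.

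## 4. Stability and the number of clusters

In this section, $\gamma$ is arbitrary. We call a splay multi-cluster **linearly stable** if its variational equation has no exponentially growing solution. Neutral directions are allowed. We first derive a necessary condition from perturbations that split a single cluster.

**Lemma 4.1.** *If a splay multi-cluster is linearly stable and $N_\mu\ge4$, then $G'(x_\mu)\ge0$.*

*Proof.* Since $N_\mu\ge4$, there is a nonzero vector $\xi\in\mathbb R^N$, supported on cluster $\mu$, with $\sum_j\xi_j=0$ and $\sum_j\xi_je^{2\mathrm ia_{j,\mu}}=0$. For $\lambda>0$, put

$$
\delta\phi_i=e^{\epsilon\lambda t}\xi_i,\qquad
\delta\kappa_{ij}=-e^{\epsilon\lambda t}(\xi_i-\xi_j)\int_0^\infty e^{-(1+\lambda)r}\cos\bigl(\phi_{ij}(t-r/\epsilon)+\beta\bigr)\,dr.
$$

These functions solve the linearization of (1.2). Insert them, together with (2.1), into

$$
\delta\dot\phi_i=-\frac1N\sum_j\bigl[\delta\kappa_{ij}\sin(\phi_{ij}+\alpha)+\kappa_{ij}\cos(\phi_{ij}+\alpha)(\delta\phi_i-\delta\phi_j)\bigr],
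$$

and convert the trigonometric products into sums. The terms with $\xi_j$ vanish by the choice of $\xi$. The second harmonics multiplying $\xi_i$ vanish by the splay condition. The equation therefore holds if

$$
d(\lambda):=1+\sum_\nu m_\nu\int_0^\infty e^{-r}\,\frac{1-e^{-\lambda r}}\lambda\,\sin(x_{\mu\nu}r+\gamma)\,dr=0.
$$

Since $f(x)=\int_0^\infty e^{-r}\cos(xr+\gamma)\,dr$, we have $d(0+)=G'(x_\mu)$. Also, $d(\lambda)\to1$ as $\lambda\to\infty$. If $G'(x_\mu)<0$, then $d$ has a positive zero, which gives a growing solution. ∎

The slopes $G'(x_\mu)$ are tied together by an exact identity.

**Lemma 4.2 (sum rule).** *For any configuration, put*

$$
U(z)=\prod_\nu\Bigl(1+\frac1{(z-x_\nu)^2}\Bigr),\qquad T_\mu=G'(x_\mu)\prod_{\nu\ne\mu}\bigl(1+x_{\mu\nu}^{-2}\bigr).
$$

*Then*

$$
G(z)U(z)=z+\sum_\mu\frac{T_\mu}{z-x_\mu},\qquad\sum_\mu T_\mu=M+sK.\tag{4.1}
$$

*Proof.* The zeros of $U$ cancel the poles $x_\nu\pm\mathrm i$ of $G$. Since $G(x_\mu)=0$, the product has at most a simple pole at $x_\mu$, with residue $T_\mu$. At infinity, $G=z+sK/z+O(z^{-2})$ and $U=1+M/z^2+O(z^{-3})$. Both claims follow. ∎

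**Proposition 4.3.** *There is an absolute constant $C$ with the following property. For all $\alpha,\beta,\epsilon$, and $N$, every linearly stable splay multi-cluster with $M\ge2$ clusters, each of at least four oscillators, satisfies*

$$
-\frac{\sin\gamma}{2\epsilon}\le M\le\frac C\epsilon.
$$

*Proof.* By Lemma 4.1, all $T_\mu$ are nonnegative. The lower bound follows from (4.1).

For the upper bound, we estimate the Lebesgue measure of the bounded open set $E=\{x\in\mathbb R:U(x)>\Lambda\}$, where $\Lambda\ge4$. We set $U=+\infty$ at the nodes and write $T(x)=\sum_\mu T_\mu/(x-x_\mu)$.

We use two classical results, for which see [7]. Boole's identity states that

$$
|\{|T|>y\}|=\frac2y\sum_\mu T_\mu\qquad(y>0)
$$

when all $T_\mu\geq0$. Kolmogorov's inequality states that the Hilbert transform satisfies $|\{|\mathcal Hu|>y\}|\le C\|u\|_1/y$. In our case $\|u\|_1=\pi K$ and $\mathcal Hu=v$, so $|\{|G(x)-x|>y\}|\le CK/y$. Treating $|x|\le r$ and $|x|>r$ separately and optimizing $r$, we obtain

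$$
\bigl|\{|G(x)-x|>|x|/2\}\bigr|\le C\sqrt K,\qquad
\bigl|\{|T(x)|>\Lambda|x|/4\}\bigr|\le C\sqrt{(M+K)/\Lambda}.
$$

Almost everywhere outside these two sets, (4.1) gives $U\le2(1+\Lambda/4)\le\Lambda$. Hence, for an absolute constant $C_0$,

$$
|E|^2\le C_0(K+M/\Lambda).\tag{4.2}
$$

Now let $J$ be a component of $E$ containing $M_J\ge1$ nodes. Evaluating $U$ at an endpoint gives $\Lambda\ge(1+|J|^{-2})^{M_J}$. Thus $\sqrt\Lambda\,|J|\ge1$. Since $\ln(1+t^{-2})\ge1/(1+t^2)$, it also follows that

$$
M_J\le(1+|J|^2)\ln\Lambda\le(\sqrt\Lambda\,|J|+|J|^2)\ln\Lambda.
$$

Summing over the components yields $M\le(\Lambda+2|E|^2)\ln\Lambda$. Fix $\Lambda$ so large that $4C_0\ln\Lambda\le\Lambda$. Then (4.2) gives $M\le C(1+K)$. Finally, $K\ge1$ by Proposition 2.3. ∎

The lower bound can be written as $\sin\gamma+2M\epsilon\ge0$. It extends the necessary condition for one splay cluster found in [3] to any number of clusters. The upper bound shows that the solutions of Proposition 3.3 are unstable for large $M$ whenever all their clusters have at least four oscillators.

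## 5. Conclusions

The adaptation rate limits the number of clusters in a splay multi-cluster, however large the network is. The limit is weak: for $\gamma\ne\pi/2$, the critical rate for $M$ clusters decays only like $C_\gamma/\ln^2M$. Linear stability reduces the possible number of clusters to $O(1/\epsilon)$ when the clusters have at least four oscillators. For fixed $\gamma$ with $\sin\gamma<0$, such a stable solution, if there is one, must have a number of clusters of exactly this order.

Several questions remain. The rate $\epsilon_M$ is a supremum, and we have not shown that $M$ clusters occur at every smaller rate. We have not estimated the network size needed by the construction. We do not know whether stable solutions attain the order $1/\epsilon$. Finally, the antipodal and mixed multi-clusters of [4] do not satisfy (2.2), and our results do not cover them.

## Appendix A. Proofs of the propositions from sections 2–3

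We write $\mathbb H$ for the open upper half-plane and $P_h(x)=h/(\pi(x^2+h^2))$ for the Poisson kernel. From section A.2 on, $\gamma\in(-3\pi/2,\pi/2)$ is fixed, and constants may depend on it.

### A.1. Two or more clusters

*Proof of Proposition 2.3.* Consider the Hermitian matrix $e_{\mu\nu}=\mathrm ix_{\mu\nu}/(1-\mathrm ix_{\mu\nu})$. It satisfies

$$
f(x_{\mu\nu})=\Re\bigl[e^{\mathrm i\gamma}(1+e_{\mu\nu})\bigr],\qquad x_{\mu\nu}\,\Im e_{\mu\nu}=|e_{\mu\nu}|^2.
$$

Put $h_\mu=\sum_\nu m_\nu e_{\mu\nu}-h_0$, where the real number $h_0$ is chosen so that $\sum m_\mu h_\mu=0$. Let

$$
V=\sum_{\mu,\nu}m_\mu m_\nu|e_{\mu\nu}|^2>0,\qquad S=\sum_\mu m_\mu|h_\mu|^2.
$$

By (2.2), the difference $x_\mu-\Re(e^{\mathrm i\gamma}h_\mu)$ does not depend on $\mu$. Since $2\cos(\gamma+\varphi)\sin\varphi\le1-s$ for all $\varphi$,

$$
\frac V2=\sum_\mu m_\mu x_\mu\Im h_\mu=\sum_\mu m_\mu\Re(e^{\mathrm i\gamma}h_\mu)\,\Im h_\mu\le\frac{1-s}2S.
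$$

The Cauchy–Schwarz inequality gives

$$
2S=\sum_{\mu,\nu}m_\mu m_\nu(\overline{h_\mu}+h_\nu)e_{\mu\nu}\le\sqrt{2KSV}.
$$

Thus $S\le KV/2$, and $(1-s)K\ge2$ follows.

Conversely, for $M=2$, system (2.2) reduces to

$$
x_{12}^2-c(m_1-m_2)x_{12}+1+sK=0.
$$

As $n_1\to1$, the discriminant tends to $((1-s)K-2)((1+s)K+2)$. If $(1-s)K>2$, there is therefore a nonzero real root for rational $n_1$ close to $1$. ∎

### A.2. Lower bound for the total mass

The first lemma shows that the zero of $G$ at a node outweighs the two poles that accompany it.

**Lemma A.1.** *Let $\pi/3<\lambda<\pi/2$. For every configuration and all real $x$,*

$$
|G(x)|\le C_\lambda(1+K)(2+|x|)\exp\Bigl(-\sum_\nu\frac{1-2\cos\lambda}{\cosh\lambda(x-x_\nu)}\Bigr).
$$

*Proof.* The strip $|\Im z|<\pi/(2\lambda)$ has half-width between $1$ and $3/2$. For $\zeta$ in the strip, the Blaschke factor

$$
\varphi_\zeta(z)=\frac{\sinh(\lambda(z-\zeta)/2)}{\cosh(\lambda(z-\bar\zeta)/2)}
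$$

vanishes there only at $\zeta$. Its modulus is $1$ on the boundary and tends to $1$ at both ends of the strip. The function

$$
\frac{G(z)}{z+2\mathrm i}\prod_\nu\frac{\varphi_{x_\nu+\mathrm i}(z)\,\varphi_{x_\nu-\mathrm i}(z)}{\varphi_{x_\nu}(z)}
$$

is thus bounded and holomorphic in the strip. Its modulus is at most $C_\lambda(1+K)$ on the boundary, and hence everywhere.

For real $x$,

$$
-\ln|\varphi_\zeta(x)|=\operatorname{artanh}\frac{\cos(\lambda\Im\zeta)}{\cosh\lambda(x-\Re\zeta)}.
$$

For $0\le t<1$, convexity of $\operatorname{artanh}$ gives

$$
\operatorname{artanh}t-2\operatorname{artanh}(t\cos\lambda)\ge(1-2\cos\lambda)\operatorname{artanh}t\ge(1-2\cos\lambda)\,t.
$$

Applying this with $t=1/\cosh\lambda(x-x_\nu)$ proves the claim. ∎

**Lemma A.2.** *Consider a sequence of configurations and of intervals $I$ of length $\ell\to\infty$ such that $\sup_I|G|/u\to0$. Then $\liminf K/\ell^2\ge B_\gamma$. If $K/\ell^2\to B_\gamma$, then the measures $\varrho_\ell=\ell^{-2}\sum_\nu m_\nu\delta_{x_\nu/\ell}$ converge weakly to $B_\gamma$ times the distribution (3.1).*

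*Proof.* By (2.4), we may assume $-\pi/2\le\gamma<\pi/2$. We may pass to subsequences and assume that $K/\ell^2$ has a finite limit $K_*$.

*Step 1: the case $s=0$.* Here $G=x-u$. Hence $I\subset(0,\infty)$ eventually, and $u=(1+o(1))x$ on $I$. Therefore

$$
\pi K=\int_{\mathbb R}u\,dx\ge(1-o(1))\int_Ix\,dx\ge(1-o(1))\frac{\ell^2}2.
$$

If $K_*=1/(2\pi)$, then $I/\ell\to[0,1]$ and $\int_{\mathbb R\setminus I}u=o(\ell^2)$. So $(P_{1/\ell}*\varrho_\ell)(t)=u(\ell t)/(\pi\ell)$ converges weakly to the density $t/\pi$ on $[0,1]$. The measures $\varrho_\ell$ have the same limit.

*Step 2: an exponential representation for $s\ne0$.* We use a variant of the classical exponential representation of Herglotz functions [2]. Put

$$
g(z)=\sum_\nu\frac{m_\nu}{z-x_\nu},\qquad W(z)=z+s\,g(z+\mathrm i).
$$

The function $W$ has no poles in the closure of $\mathbb H$. On the real line,

$$
W=e^{-\mathrm i\gamma}u+G,\qquad\Im W=-su\ne0.\tag{A.1}
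$$

If $s<0$, then $\Im W>0$ in $\mathbb H$, and we put $p=q=0$. If $s>0$, the argument of $W$ increases by $\pi$ along the real line and by $\pi$ along a large semicircle. In this case $W$ has exactly one zero in $\mathbb H$, which we call $p+\mathrm iq$.

In both cases, define

$$
\chi(t)=-\frac1\pi\operatorname{Arg}W(t)-\operatorname{sgn}(s)\,\mathbf 1_{t<p},
$$

with the principal argument. Then $|\chi|\le1$, $s(t-p)\chi(t)\ge0$, and $\chi(t)=O(|t|^{-3})$. By (A.1),

$$
\chi=\theta-\operatorname{sgn}(s)\mathbf 1_{t<p}+o(1)\quad\text{uniformly on }I.\tag{A.2}
$$

The function $(z-p)W(z)/((z-p)^2+q^2)$ has a holomorphic logarithm in $\mathbb H$ that is $O(1/z)$ at infinity. This logarithm is continuous up to the real line, apart from a logarithmic singularity at $p$, and its imaginary part there is $-\pi\chi$. The Schwarz integral formula gives

$$
W(z)=\frac{(z-p)^2+q^2}{z-p}\exp\int\frac{\chi(t)}{z-t}\,dt.\tag{A.3}
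$$

Comparing with $W=z+sK/z+O(z^{-2})$ as $z-p\to\mathrm i\infty$, we find

$$
p=\int\chi\,dt,\qquad|s|K=\frac{p^2}2+q^2+\int|t-p|\,|\chi(t)|\,dt.\tag{A.4}
$$

By (A.2) and (A.4), the numbers $p$, $q$ and the endpoints of $I$ are $O(\ell)$. Along a subsequence, $p/\ell\to p_*$, $q/\ell\to q_*$, and $I/\ell$ converges to a unit interval $I_*$. We may also assume that $\chi(\ell\,\cdot)\to\chi_*$ weak-star in $L^\infty$ and that $\varrho_\ell\to\varrho$ vaguely.

Equation (A.4) gives $\int_{|t|>R}|\chi(\ell t)|\,dt=O(1/R)$ for large $R$, uniformly along the sequence. We can therefore pass to the limit in (A.3) and (A.4):

$$
w(z):=z+s\int\frac{d\varrho(t)}{z-t}=\frac{(z-p_*)^2+q_*^2}{z-p_*}\exp\int\frac{\chi_*(t)}{z-t}\,dt,\tag{A.5}
$$

$$
p_*=\int\chi_*\,dt,\qquad|s|K_*\ge\frac{p_*^2}2+\int|t-p_*|\,|\chi_*(t)|\,dt.\tag{A.6}
$$

*Step 3: the case $s<0$.* Here $p_*=0$, and $\chi_*=\theta+\mathbf 1_{t<0}$ on $I_*$. Among unit intervals, the integral of $|t|\,|\theta+\mathbf 1_{t<0}|$ has its unique minimum on $[\theta,1+\theta]$. The minimum is $|\theta|(1+\theta)/2$. Hence $K_*\ge B_\gamma$. Equality forces $I_*=[\theta,1+\theta]$ and $\chi_*=0$ elsewhere.

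*Step 4: the case $s>0$.* Now $c>0$, and we use (2.2) at all nodes, as in the loop equations of random matrix theory. Put $e_\mu=1/(z-x_\mu)$ and $b_{\mu\nu}=m_\mu m_\nu/(1+x_{\mu\nu}^2)$. Multiply (2.2) by $2m_\mu e_\mu$, sum over $\mu$, and symmetrize using $e_\mu-e_\nu=x_{\mu\nu}e_\mu e_\nu$. This gives

$$
2zg+sg^2=2K+2c\sum_{\mu,\nu}b_{\mu\nu}e_\mu+s\sum_{\mu,\nu}b_{\mu\nu}e_\mu e_\nu.
$$

The imaginary part of the right side is at most $(s-2c\,\Im z)\sum b_{\mu\nu}|e_\mu|^2$. It is nonpositive for $\Im z\ge s/(2c)$. Rescaling by $\ell$, we conclude that

$$
h(z):=z^2-w(z)^2\quad\text{satisfies}\quad\Im h\ge0\text{ in }\mathbb H.
$$

We claim that $w$ omits the open third quadrant. Suppose that $w(z_1)=-\zeta$ with $z_1\in\mathbb H$ and $\zeta$ in the open first quadrant. On the line $\Im z=\frac12\Im\zeta$ we have $\Im(w-\zeta)<0$, and above this line $w-z$ is bounded. By the argument principle, $w(z_2)=\zeta$ for some $z_2\in\mathbb H$.

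Both $z_1$ and $z_2$ are then fixed points of $z\mapsto\sqrt{\zeta^2+h(z)}$, which maps $\mathbb H$ holomorphically into the first quadrant. By the Schwarz lemma, a holomorphic self-map of $\mathbb H$ with two fixed points is the identity. This contradiction proves the claim.

The open mapping theorem now shows that $w$ has no zero in $\mathbb H$, so $q_*=0$. By (A.5), a continuous argument of $w$ is

$$
\arg w(x+\mathrm iy)=\arg(x+\mathrm iy-p_*)-\pi(P_y*\chi_*)(x).
$$

It tends to $\pi/2$ at $\mathrm i\infty$ and omits $(\pi,3\pi/2)$. It is therefore at most $\pi$ everywhere. Letting $y\to0$ gives $\chi_*\ge0$ almost everywhere to the left of $p_*$. Since $(t-p_*)\chi_*\ge0$, the function $\chi_*$ vanishes to the left of $p_*$ and is nonnegative to the right.

By (A.2), it follows that $I_*\subset[p_*,\infty)$ and $\chi_*=\theta$ on $I_*$. Then (A.6) gives $p_*\ge\theta$ and

$$
sK_*\ge\frac{\theta^2}2+\frac\theta2=sB_\gamma.
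$$

Equality forces $p_*=\theta$ and $\chi_*=\theta\,\mathbf 1_{[\theta,1+\theta]}$.

*Step 5: the limit measure.* In the equality cases of Steps 3 and 4, formula (A.5) becomes

$$
w(z)=(z-\theta)^{1+\theta}(z-1-\theta)^{-\theta}.
$$

By Stieltjes inversion, $\varrho$ is $B_\gamma$ times the distribution (3.1). Its mass is $\Gamma(2+\theta)\Gamma(1-\theta)/(2\pi)=B_\gamma=K_*$. No mass is lost, so the convergence is weak. The limit does not depend on the subsequence. ∎

### A.3. Solutions of the Bethe equations

*Proof of Proposition 3.4.*

*Step 1: existence.* Following the variational method of Yang and Yang [14], consider on $\mathbb R^M$ the function

$$
Y=\sum_\nu\Bigl[(\eta+\pi(\nu-1))y_\nu-(M+1)\int_0^{y_\nu}\operatorname{arccot}t\,dt\Bigr]-\sum_{\mu<\nu}\int_0^{y_\nu-y_\mu}\tau(t)\,dt.
$$

Its critical points are the solutions of (3.2). Since $0<\eta<2\pi$, each bracket tends to $+\infty$ as $|y_\nu|\to\infty$. The last term, including its sign, is nonnegative because $t\tau(t)\le0$. Hence $Y$ has a minimizer.

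If $\mu<\nu$ and $y_\mu<y_\nu$, exchanging these two values lowers $Y$. So the minimizer is nonincreasing. Its entries are distinct, since the right sides of (3.2) are distinct.

*Step 2: the configuration.* Given any decreasing solution, put

$$
Q(z)=\prod_\nu(z-y_\nu),\qquad H(z)=\frac{z^{M+1}Q(z)}{Q(z+\mathrm i)Q(z-\mathrm i)}.
$$

The residue of $H$ at $y_\nu+\mathrm i$ is

$$
\frac12(y_\nu+\mathrm i)^{M+1}\prod_{\mu\ne\nu}\frac{y_\nu-y_\mu+\mathrm i}{(y_\nu-y_\mu)(y_\nu-y_\mu+2\mathrm i)}.
$$

Exactly $\nu-1$ of the differences $y_\nu-y_\mu$ are negative. By (3.2) and (3.3), the residue therefore equals $\frac12m_\nu e^{\mathrm i\eta}$. The residue of $-f$ at $\mathrm i$ is $\frac12e^{\mathrm i\eta}$. Both functions are real on $\mathbb R$, so

$$
H(z)=z+b-\sum_\nu m_\nu f(z-y_\nu)
$$

for a real constant $b$. Expanding $\ln(H(z)/z)$ at infinity in both representations gives

$$
b=\sum_\nu y_\nu,\qquad sK=\frac{b^2}2+\frac12\sum_\nu y_\nu^2-M.\tag{A.7}
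$$

Since $H(y_\nu)=0$, the nodes $x_\nu=y_\nu+b$ solve (2.2).

*Step 3: the counting function.* Let $k=P_1-P_2$. This kernel has integral zero and changes sign only at $\pm\sqrt2$. Thus

$$
\|k\|_1=\frac4\pi\arctan\frac1{2\sqrt2}<\frac12.
$$

We compare the roots with the density of [11], which in our variables is

$$
\sigma(x)=\frac1{\sqrt3}\,\frac{\sinh(2\pi x/3)}{\sinh\pi x},\qquad\int e^{\mathrm i\xi x}\sigma(x)\,dx=\frac1{2\cosh\xi-1}.
$$

It is an even probability density with variance $2$. It is comparable to $e^{-\pi|x|/3}$, and $\sigma'/\sigma$ is bounded. Taking Fourier transforms shows that $\sigma=P_1+k*\sigma$. Define

$$
\mathcal N(x)=\#\{\nu:y_\nu>x\},\qquad\mathcal N_0(x)=(M+1)\int_x^\infty\sigma,\qquad D=\mathcal N-\mathcal N_0,
$$

$$
Z=\frac{M+1}\pi\operatorname{arccot}+\,k*\mathcal N-\frac\eta\pi=\mathcal N_0+k*D-\frac\eta\pi.\tag{A.8}
$$

Since $(k*\mathbf 1_{(-\infty,y)})(x)=\tau(x-y)/\pi$, system (3.2) says that $Z(y_\nu)=\nu-1=\mathcal N(y_\nu)$. Equivalently,

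$$
D(y_\nu)=(k*D)(y_\nu)-\eta/\pi.\tag{A.9}
$$

The function $D$ is monotone between roots, has unit jumps at the roots, and tends to $-1$ and $0$ at $-\infty$ and $+\infty$. Consequently,

$$
\|D\|_\infty\le1+\max_\nu|D(y_\nu)|\le3+\tfrac12\|D\|_\infty,
$$

and $\|D\|_\infty\le6$ for all $M$.

*Step 4: the outermost roots.* Put $L=(3/\pi)\ln M$. We claim that $|y_\nu|\le L+O(1)$ for all $\nu$.

Since $\mathcal N_0(L)=O(1)$, only boundedly many roots exceed $L$. Suppose that $y_1-L$ is unbounded above. Along a subsequence, there is then a fixed $j$ with

$$
d:=y_j-\max(y_{j+1},L)\to\infty.
$$

The function $D-\sum_{\mu\le j}\mathbf 1_{(-\infty,y_\mu)}$ is uniformly bounded and tends to zero uniformly on $[y_j-d/2,\infty)$. For $\nu\le j$, equation (A.9) therefore reads

$$
\nu-1+\frac\eta\pi=\frac1\pi\sum_{\mu\le j}\tau(y_\nu-y_\mu)+o(1).
$$

Sum over $\nu\le j$. The double sum vanishes because $\tau$ is odd, while the left side is at least $\eta/\pi>0$. This is a contradiction.

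The substitution $y_\nu\mapsto-y_{M+1-\nu}$, $\eta\mapsto2\pi-\eta$ preserves (3.2) and corresponds to (2.4). It gives the bound for $y_M$.

*Step 5: the mean value of $D$.* Fix $\delta\in(0,1)$. On $|x|\le(1-\delta)L$, the density $M\sigma$ is at least a constant times $M^\delta$. Because $D$ is bounded, the gaps between roots in this interval are $O(M^{-\delta})$.

By (A.8), $Z'=-(M+1)\sigma+O(1)$. On each such gap $(y_{\nu+1},y_\nu)$, the derivative $Z'$ is thus constant up to a factor $1+o(1)$. There $\mathcal N=\nu$, while $Z$ falls from $\nu$ to $\nu-1$. The mean of $\mathcal N-Z$ over the gap is therefore $\frac12+o(1)$, uniformly.

Also, $(k*D)(Lt)\to0$ weak-star, since $D$ is bounded and $k$ is integrable with integral zero. By (A.8), $D=(\mathcal N-Z)+k*D-\eta/\pi$. As $\delta$ is arbitrary,

$$
D(Lt)\longrightarrow\frac12-\frac\eta\pi=\theta\quad\text{weak-star in }L^\infty(-1,1).\tag{A.10}
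$$

*Step 6: the total mass.* Put $X=D+\mathbf 1_{x<0}$. Since $\sigma$ has mean $0$ and variance $2$,

$$
\int X\,dx=b,\qquad\int xX\,dx=\frac12\sum_\nu y_\nu^2-(M+1).
$$

By Step 4, $X=O(e^{-\pi(|x|-L)/3})$ for $|x|\ge L$. Hence (A.10) yields

$$
b=(1+2\theta+o(1))L,\qquad\int xX\,dx=\bigl(-\tfrac12+o(1)\bigr)L^2.
$$

Substitution in (A.7) gives $sK=(2\theta(1+\theta)+o(1))L^2$. For $s\ne0$, this is the required relation $K\sim4B_\gamma L^2$.

For $s=0$, we may assume $\gamma=0$ by symmetry. Then $b=L+o(L)$ and

$$
0<x_\nu=u(x_\nu)\le2L+o(L).
$$

A unit interval containing a node $x_\nu$ has mass at most $2u(x_\nu)=O(L)$. For small $\delta>0$, the mass outside $[2\delta L,(2-2\delta)L]$ is therefore $O(\delta L^2)$.

Let $J=[\delta L,(2-\delta)L]$. Each node of $[2\delta L,(2-2\delta)L]$ contributes $(\pi-o(1))m_\nu$ to $\int_Ju$, and any other node contributes at most $\pi m_\nu$. By Step 5, the gaps between nodes in $J$ tend to zero. Since $|u'|\le u$, we have $u=(1+o(1))x$ on $J$. Thus

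$$
\pi K=(2+O(\delta)+o(1))L^2.
$$

Letting $\delta\to0$ gives $K\sim4B_0L^2$. ∎

### A.4. Rational cluster sizes and completion of the proofs

**Lemma A.3.** *Every configuration is a limit of configurations with the same $M$ and $\gamma$ and with rational masses.*

*Proof.* Write (2.2) as $A(x)m=x$, where $A_{\mu\nu}=f(x_{\mu\nu})$. The matrix $(1/(1+x_{\mu\nu}^2))$ is positive definite, because $1/(1+x^2)$ has a positive Fourier transform.

Suppose that $c\ne0$. The symmetric part of $A$ is definite, so $m(x)=A(x)^{-1}x$ is real analytic on the connected set $x_1>\dots>x_M$. At a point $Rx$ with $R\to\infty$, the matrix $A$ tends to $c$ times the identity, its derivatives are $O(R^{-2})$, and $m=O(R)$. The Jacobian of $m$ thus tends to $c^{-1}$ times the identity. By analyticity, it is invertible on a dense open set. Every neighborhood of the given $x$ therefore contains a point at which $m$ is rational, and positivity persists nearby.

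Suppose that $c=0$. Then $A$ is skew-symmetric. If $A\xi=0$ for a real vector $\xi\ne0$, then

$$
0=\sum_{\mu,\nu}\xi_\mu\xi_\nu x_{\mu\nu}A_{\mu\nu}=-s\Bigl[\Bigl(\sum_\mu\xi_\mu\Bigr)^2-\sum_{\mu,\nu}\frac{\xi_\mu\xi_\nu}{1+x_{\mu\nu}^2}\Bigr].
$$

Hence $\sum\xi_\mu\ne0$. Appending the column $\mathbf 1=(1,\dots,1)^T$ to $A$ therefore gives a matrix of rank $M$. For rational $x'$ near $x$, the linear system $A(x')m'=x'+r\mathbf 1$ has rational coefficients and full rank. So it has a rational solution $(m',r)$ near $(m,0)$. The nodes $x'_\mu+r$ with masses $m'_\mu$ form the required configuration. ∎

*Proof of Propositions 3.1 and 3.3.* Since $\epsilon=1/(2K)$, Proposition 3.4 and Lemma A.3 give $\liminf\epsilon_M\ln^2M\ge C_\gamma$.

For the converse, consider any sequence of configurations with $M\to\infty$. We must show that

$$
\liminf\frac K{\ln^2M}\ge\frac{36}{\pi^2}B_\gamma.\tag{A.11}
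$$

We may assume $1\le K=O(\ln^2M)$. All nodes lie in $[-K,K]$, so some unit interval contains at least $M/(2K+1)$ of them. Let $x_0$ be its center.

Fix $0<d<3/\pi$, and choose $\lambda\in(\pi/3,\pi/2)$ with $\lambda d<1$. For $|x-x_0|\le d\ln M$,

$$
\sum_\nu\frac1{\cosh\lambda(x-x_\nu)}\ge\frac{e^{-\lambda/2}M^{1-\lambda d}}{2K+1},\qquad u(x)\ge\frac{K}{1+(|x|+K)^2}.
$$

By Lemma A.1, $|G|/u\to0$ uniformly on this interval. Letting $d$ increase to $3/\pi$ sufficiently slowly, we obtain intervals as in Lemma A.2 with $\ell\sim(6/\pi)\ln M$. That lemma gives (A.11), and Proposition 3.1 follows.

Under the assumptions of Proposition 3.3, the same intervals satisfy $K/\ell^2\to B_\gamma$. Moreover, $n_\mu=m_\mu/K$ and $t_\mu=x_\mu\sqrt{B_\gamma/K}=(1+o(1))x_\mu/\ell$. The second part of Lemma A.2 proves the claim. ∎

## References

[1] T. Aoki and T. Aoyagi, *Co-evolution of phases and connection strengths in a network of phase oscillators*, Phys. Rev. Lett., 102 (2009), 034101.

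[2] N. Aronszajn and W. F. Donoghue, *On exponential representations of analytic functions in the upper half-plane with positive imaginary part*, J. Analyse Math., 5 (1956/57), pp. 321–388.

[3] R. Berner, J. Fialkowski, D. Kasatkin, V. Nekorkin, S. Yanchuk, and E. Schöll, *Hierarchical frequency clusters in adaptive networks of phase oscillators*, Chaos, 29 (2019), 103134.

[4] R. Berner, E. Schöll, and S. Yanchuk, *Multi-clusters in networks of adaptively coupled phase oscillators*, SIAM J. Appl. Dyn. Syst., 18 (2019), pp. 2227–2266; arXiv:1809.00573.

[5] R. Berner, S. Yanchuk, Y. Maistrenko, and E. Schöll, *Generalized splay states in phase oscillator networks*, Chaos, 31 (2021), 073128.

[6] J. A. Carrillo, A. Figalli, and F. S. Patacchini, *Geometry of minimizers for the interaction energy with mildly repulsive potentials*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 34 (2017), pp. 1299–1308.

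[7] J. A. Cima, A. L. Matheson, and W. T. Ross, *The Cauchy Transform*, American Mathematical Society, Providence, RI, 2006.

[8] P. Feketa, A. Schaum, and T. Meurer, *Synchronization and multi-cluster capabilities of oscillatory networks with adaptive coupling*, arXiv:1912.03922, 2019.

[9] K. Fellner and G. Raoul, *Stable stationary states of non-local interaction equations*, Math. Models Methods Appl. Sci., 20 (2010), pp. 2267–2291.

[10] D. V. Kasatkin, S. Yanchuk, E. Schöll, and V. I. Nekorkin, *Self-organized emergence of multilayer structure and chimera states in dynamical networks with adaptive couplings*, Phys. Rev. E, 96 (2017), 062211.

[11] M. J. Martins, *The exact solution and the finite size behaviour of the Osp(1|2) invariant spin chain*, Nuclear Phys. B, 450 (1995), pp. 768–788; arXiv:hep-th/9502133.

[12] Y. Polyanskiy and Y. Wu, *Self-regularizing property of nonparametric maximum likelihood estimator in mixture models*, arXiv:2008.08244, 2020.

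[13] Y. Schöhs, N. Thomé, and K. Krischer, *Origin of frequency clusters and self-organized triplet locking in the Kuramoto model with inertia*, arXiv:2601.06595, 2026.

[14] C. N. Yang and C. P. Yang, *Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction*, J. Math. Phys., 10 (1969), pp. 1115–1122.
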